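\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{trace}
\newcommand{\Oh}{\mathcal{O}}

\title{Short proofs for the model of finite precision\\ block Lanczos computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\v{S}imonov\'a and Tich\'y carried Greenbaum's continuation process over to the
block Lanczos algorithm. They embedded the computed block tridiagonal matrix in
a larger one and gave conditions under which its eigenvalues stay near those of
the original matrix $A$. We prove their result from two identities, one for the
continuation vectors and one for the selected Ritz vectors. The assumptions are
theirs, namely a symmetric block tridiagonal matrix and local rounding error
bounds, and one term of their estimate drops out. Recent work obtains a model
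without continuation, by perturbing a direct sum of copies of $A$. We give a
short proof of this form as well, which needs no analysis of the global loss of
orthogonality. For $k$ steps with normalized blocks of width at most $p$,
symmetric diagonal coefficients, and recurrence and local orthogonality errors
at most $\eta$, the perturbation has norm at most $60k\sqrt{p}\,\eta$.
\end{abstract}

\section{Introduction}

Rounding errors destroy the orthogonality of the Lanczos vectors, yet the
computed tridiagonal matrix remains informative about the symmetric matrix $A$.
Using the analysis of Paige \cite{Pa1980}, Greenbaum \cite{Gr1989} explained
this by continuing the computed recurrence, with small perturbations, until it
terminates. The outcome is a larger matrix with eigenvalues near those of $A$,
on which the exact algorithm returns the computed coefficients.

\v{S}imonov\'a and Tich\'y \cite{SiTi2025} developed the block version of this
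construction. Their continuation process depends on a matrix $W_k$ built from
selected Ritz vectors. They show that it generates orthonormal vectors
satisfying a perturbed three-term recurrence
\cite[Theorems~2 and~3]{SiTi2025}. Their main theorem
\cite[Theorem~4]{SiTi2025} identifies the leading term of every perturbation
and bounds the remainder. Under a further assumption on the norms of Ritz
vectors, small perturbations imply that the eigenvalues of the model are near
those of $A$ \cite[Theorem~1]{SiTi2025}.

A different route was found by Chen \cite{Ch2026}, who iterated an augmentation
of Paige \cite{Pa2010} to obtain a single-vector model of the form
$I\otimes A+E$. Sinha \cite[Theorem~6]{Si2026} and Knyazev
\cite[Theorem~6.1]{Kn2026} gave block versions. These are the simplest earlier
constructions of a model that we know. They work with the strictly upper
triangular part $U$ of the Gram matrix of all computed vectors. The error
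estimate rests on Paige's relation for the commutator of $U$ with the
tridiagonal matrix, which has to be carried through the powers of
$U(I+U)^{-1}$. This route does not describe the perturbations in the
continuation process.

The purpose of this paper is to shorten both arguments. We first prove the main
theorem of \cite{SiTi2025}, together with everything it depends on, under the
same assumptions and with a sharper bound. The remainders are computed exactly,
so that no intermediate error terms arise. We then derive the model
$I\otimes A+E$ from an identity that involves only one Lanczos step.

Section~\ref{sec:fp} lists the assumptions. Section~\ref{sec:model} contains
the complete proof of the results of \cite{SiTi2025} named above; the main one
is Theorem~\ref{thm:main}. Section~\ref{sec:lift}, which is not needed for that
proof, treats the model without $W_k$. Norms are 2-norms unless marked
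otherwise, and $\epsilon$ denotes the unit roundoff. As in \cite{SiTi2025}, the
constants in $\Oh(\cdot)$ may contain small powers of the dimension $n$, the
block width $p$ and the number of steps $k$.

\section{The finite precision block Lanczos algorithm}\label{sec:fp}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric. After $k$ steps, the computed
blocks $v_j\in\mathbb{R}^{n\times p}$ satisfy
\begin{equation}\label{eq:rec}
Av_j=v_{j-1}\beta_j^T+v_j\alpha_j+v_{j+1}\beta_{j+1}+\Delta v_j,
\qquad j=1,\dots,k,
\end{equation}
with $v_0=0$. Write $V_k=[v_1,\dots,v_k]$ and $e_k^T=[0_p,\dots,0_p,I_p]$. Let
$T_k$ be the block tridiagonal matrix with $\alpha_1,\dots,\alpha_k$ on the
diagonal, $\beta_2,\dots,\beta_k$ below it, and their transposes above it. We
assume that $T_k$ is symmetric and that, for all computed quantities,
\begin{gather}
\|\Delta v_j\|\le\Oh(\epsilon)\|A\|,\qquad
\|v_j^Tv_j-I_p\|\le\Oh(\epsilon),\qquad
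\|\beta_{j+1}\|\le\Oh(1)\|A\|,\label{eq:fp}\\
\|v_j^Tv_{j+1}\beta_{j+1}\|\le\Oh(\epsilon)\|A\|.\label{eq:loc}
\end{gather}
This is the setting of \cite[Section~4]{SiTi2025}. The middle bound in
\eqref{eq:fp} is not repeated in the statement of
\cite[Theorem~4]{SiTi2025}, but it is used in its proof. As in that theorem,
these properties are hypotheses; we do not derive them for a particular
implementation. The bound \eqref{eq:loc} will be needed only in
Section~\ref{sec:lift}.

\section{Model of finite precision computations}\label{sec:model}

We want to append blocks to $V_k$ and $T_k$ so that
\begin{equation}\label{eq:model}
AV_N=V_NT_N+H,\qquad H=[\Delta v_1,\dots,\Delta v_{k-1},h_k,\dots,h_N],
\end{equation}
where $T_N$ is symmetric and block tridiagonal with leading submatrix $T_k$.
Then $T_N$ is a model of the computation. Indeed, if $\beta_2,\dots,\beta_k$
are nonsingular, $k$ exact block Lanczos steps applied to $T_N$ and the first
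$p$ columns of the identity return $T_k$, up to the choice of a basis in each
block.

The eigenvalues of $T_N$ are located by the usual residual bound. The following
statement and its argument are those of \cite[Theorem~1]{SiTi2025}, included
for completeness.

\begin{thm}\label{thm:eig}
Let each block column of $H$ in \eqref{eq:model} have norm at most
$\epsilon_2\|A\|$. Let $s_i$ be orthonormal eigenvectors of $T_N$ with
eigenvalues $\theta_i$, and let $z_i=V_Ns_i$. Suppose that for every $i$ there
is a $j$, possibly $j=i$, with $\|z_j\|\ge1/2$ and
$|\theta_i-\theta_j|\le\epsilon_1\|A\|$. Then every $\theta_i$ is within
$3\max(\sqrt N\epsilon_2,\epsilon_1)\|A\|$ of an eigenvalue of $A$.
\end{thm}

\begin{proof}
We have $\|Az_j-\theta_jz_j\|=\|Hs_j\|\le\sqrt N\epsilon_2\|A\|$. Hence
$\theta_j$ is within $2\sqrt N\epsilon_2\|A\|$ of an eigenvalue of $A$, and
$\theta_i$ is at most $\epsilon_1\|A\|$ further away.
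\end{proof}

\subsection{The continuation process}

We now recall the process from \cite[Section~5.1]{SiTi2025}. It redefines
$\beta_{k+1}$, so we write $\beta_{k+1}^{FP}$ for the computed coefficient
whenever the process is discussed. Let $W_k\in\mathbb{R}^{n\times m}$ have
orthonormal columns, and put $P=W_kW_k^T$, $q_{k-1}=v_{k-1}$ and $q_k=v_k$.
Define
\[
u_k=Av_k-v_k\alpha_k-v_{k-1}\beta_k^T,\qquad
u_j=Aq_j-q_{j-1}\beta_j^T\quad(j>k),
\]
and
\begin{equation}\label{eq:cp}
q_{j+1}\beta_{j+1}=(I-\Pi_j)u_j,\qquad j\ge k,
\end{equation}
where
\[
\Pi_k=P,\qquad \Pi_{k+1}=P+q_{k+1}q_{k+1}^T,\qquad
\Pi_j=\Pi_{k+1}+q_jq_j^T\quad(j\ge k+2).
\]
The columns of $q_{j+1}$ are an orthonormal basis of the range of the
right-hand side of \eqref{eq:cp}, so the blocks may become narrower. The
process ends at the first index $j=N$ for which this right-hand side is zero.

The next theorem comprises \cite[Theorems~2 and~3]{SiTi2025}. Both follow from
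the single identity \eqref{eq:key1}.

\begin{thm}\label{thm:cp}
The process ends with $N\le k+n-m$, and $[W_k,q_{k+1},\dots,q_N]$ has
orthonormal columns. With $\alpha_j=q_j^Tu_j$ for $j>k$,
\begin{equation}\label{eq:three}
Aq_j=q_{j-1}\beta_j^T+q_j\alpha_j+q_{j+1}\beta_{j+1}+h_j,\qquad k\le j\le N,
\end{equation}
where
\begin{equation}\label{eq:h}
h_k=Pu_k,\qquad h_{k+1}=Pu_{k+1},\qquad
h_j=PAq_j+q_{k+1}\beta_{k+1}v_k^Tq_j\quad(j\ge k+2).
\end{equation}
For $j\ge k+2$ we also have $\alpha_j=q_j^TAq_j$ and
$\beta_{j+1}=q_{j+1}^TAq_j$.
\end{thm}

\begin{proof}
Suppose that $Q_j=[W_k,q_{k+1},\dots,q_j]$ has orthonormal columns, which is
true for $j=k$. For $k<i<j$ we have
$Aq_i=q_{i-1}\beta_i^T+q_{i+1}\beta_{i+1}+\Pi_iu_i$ and $\Pi_iq_j=0$. By the
symmetry of $A$,
\begin{equation}\label{eq:key1}
q_i^Tu_j=\beta_iq_{i-1}^Tq_j
+\bigl(\beta_{i+1}^Tq_{i+1}^Tq_j-q_i^Tq_{j-1}\beta_j^T\bigr)
=\beta_iq_{i-1}^Tq_j,
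\end{equation}
since the two terms in parentheses both equal $\beta_j^T$ if $i=j-1$, and both
vanish otherwise. The right-hand side is zero for $k+1<i<j$, that is, for all
blocks missing from $\Pi_j$. Thus $\Pi_ju_j=Q_jQ_j^Tu_j$, and $q_{j+1}$ is
orthogonal to $Q_j$. This proves orthonormality by induction, and counting
columns gives $N-k\le n-m$.

Equations \eqref{eq:three} and \eqref{eq:h} are \eqref{eq:cp} with $\Pi_ju_j$
written out, using \eqref{eq:key1} for $i=k+1$. Here, and in the last
assertion, $u_j$ may be replaced by $Aq_j$ in products with $W_k^T$, $q_j^T$
and $q_{j+1}^T$ when $j\ge k+2$, because these annihilate $q_{j-1}$.
\end{proof}

\subsection{Properties of $W_k$}

We come to the main theorem, in which $W_k$ spans a set of Ritz vectors.

\begin{thm}\label{thm:main}
Assume \eqref{eq:rec} and \eqref{eq:fp}. Let the columns of $S_m$ be $m$
orthonormal eigenvectors of $T_k$ whose Ritz vectors are linearly independent,
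with QR factorization $V_kS_m=W_kR_k$. Put $\rho_k=\|R_k^{-1}\|$ and
$r_k^T=[v_k^TV_{k-1},0_p]$. Then the perturbations $h_k,\dots,h_N$ in
\eqref{eq:three} satisfy
\begin{align*}
h_k&=W_kW_k^Tv_{k+1}\beta_{k+1}^{FP}+\Delta_0,\\
h_{k+1}&=-W_kR_k^{-T}S_m^Tr_k\beta_{k+1}^T+\Delta_1,\\
h_{k+j}&=q_{k+1}\beta_{k+1}v_k^Tq_{k+j}+\Delta_j,\qquad j\ge2,
\end{align*}
where $\|\Delta_0\|\le\Oh(\epsilon)\|A\|$ and
$\|\Delta_j\|\le\rho_k\,\Oh(\epsilon)\|A\|$ for $j\ge1$.
\end{thm}

\begin{proof}
Let $X=S_mR_k^{-1}$ and $F=[\Delta v_1,\dots,\Delta v_{k-1},0]$, so that
$W_k=V_kX$ and
\[
AV_k=V_kT_k+u_ke_k^T+F.
\]
Multiply by $X$ on the right and by $q_{k+j}^T$, $j\ge1$, on the left. The
range of $X$ is invariant under $T_k$, so the columns of $V_kT_kX$ lie in the
range of $W_k$ and are annihilated. Transposing, and using
$u_k=q_{k+1}\beta_{k+1}+Pu_k$, we get
\begin{equation}\label{eq:key2}
W_k^TAq_{k+j}=X^T\bigl(e_k\beta_{k+1}^Tq_{k+1}^T+F^T\bigr)q_{k+j}.
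\end{equation}
By definition, $u_k=v_{k+1}\beta_{k+1}^{FP}+\Delta v_k$ and
$W_k^Tv_k=X^T(r_k+e_kv_k^Tv_k)$. Substitution into \eqref{eq:h} gives the three
formulas, with
\begin{align*}
\Delta_0&=P\Delta v_k,\\
\Delta_1&=W_kX^T\bigl(F^Tq_{k+1}+e_k(I_p-v_k^Tv_k)\beta_{k+1}^T\bigr),\\
\Delta_j&=W_kX^TF^Tq_{k+j},\qquad j\ge2.
\end{align*}
The bounds follow from \eqref{eq:fp}, since $\|X\|=\rho_k$ and
$\|\beta_{k+1}\|\le\|u_k\|\le\Oh(1)\|A\|$.
\end{proof}

The bound stated in \cite[Theorem~4]{SiTi2025} for $j\ge1$ is
$(1+\rho_k)\|h_k\|+(1+\rho_k)\Oh(\epsilon)\|A\|$, so Theorem~\ref{thm:main}
implies that result and shows that the first term is unnecessary. The proof
there also begins by multiplying the recurrence by $X$. It then rewrites
$e_k^TX$ in terms of $v_k^TW_k$, exchanges $v_{k+1}\beta_{k+1}^{FP}$ for
$q_{k+1}\beta_{k+1}$, and tracks the errors of both substitutions. Keeping
$u_k$ intact and projecting first avoids these steps.

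One detail remains before Theorem~\ref{thm:eig} can be applied. For $p>1$, the
construction does not force
$\alpha_{k+1}=q_{k+1}^TAq_{k+1}-q_{k+1}^Tv_k\beta_{k+1}^T$ to be symmetric. In
forming $T_N$ we therefore use $q_{k+1}^TAq_{k+1}$ instead, and subtract
$q_{k+1}q_{k+1}^Tv_k\beta_{k+1}^T$ from $h_{k+1}$. Let
\[
\tau=\|W_k^Tv_{k+1}\beta_{k+1}^{FP}\|+\|\beta_{k+1}r_k^TS_mR_k^{-1}\|
+\|(I-P)v_k\beta_{k+1}^T\|.
\]
The last term bounds $\|q_j^Tv_k\beta_{k+1}^T\|$ for every $j>k$, because
$Pq_j=0$. Hence \eqref{eq:model} holds with a symmetric $T_N$, with
$V_N=[V_k,q_{k+1},\dots,q_N]$, and with
\begin{equation}\label{eq:eps2}
\epsilon_2\|A\|\le\tau+(1+\rho_k)\,\Oh(\epsilon)\|A\|.
\end{equation}
This recovers the sufficient conditions of \cite[Section~5.2]{SiTi2025}: the
perturbations are small if $\rho_k$ is moderate and the three terms of $\tau$
are small.

\section{A model without $W_k$}\label{sec:lift}

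If only the existence of a model is wanted, no Ritz vectors have to be
selected. The form of the following result is due to Chen \cite{Ch2026} for
single vectors, and to \cite{Si2026,Kn2026} for blocks. Our contribution is the
proof and the explicit bound under the stated hypotheses.

\begin{thm}\label{thm:lift}
Let each of $v_1,\dots,v_{k+1}$ have at most $p$ columns and satisfy
$v_j^Tv_j=I$. Let \eqref{eq:rec} hold with
\[
\alpha_j=\alpha_j^T,\qquad \|\Delta v_j\|\le\eta,\qquad
\|v_j^Tv_{j+1}\beta_{j+1}\|\le\eta,\qquad j=1,\dots,k.
\]
Then there are a symmetric matrix $E$ with $\|E\|\le60k\sqrt p\,\eta$ and a
matrix $[\hat V_k,\hat v_{k+1}]=[\hat v_1,\dots,\hat v_{k+1}]$ with orthonormal
columns and $\hat v_1^T=[v_1^T,0,\dots,0]$, such that
\begin{equation}\label{eq:exact}
(I_{k+1}\otimes A+E)\hat V_k=\hat V_kT_k+\hat v_{k+1}\beta_{k+1}e_k^T.
\end{equation}
\end{thm}

The idea is visible in exact arithmetic, where $A$ is block tridiagonal in the
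Lanczos basis. Multiplying $v_j$ by a phase moves that phase from the coupling
between $v_{j-1}$ and $v_j$ to the coupling between $v_j$ and $v_{j+1}$. This
operation is local, so it survives the loss of global orthogonality. With a
cyclic shift in place of the phase, the same operations make the blocks
mutually orthogonal.

\begin{proof}
\emph{Local errors.} Put $\mu_j=v_j^Tv_{j+1}\beta_{j+1}$ and
$\nu_j=\beta_jv_{j-1}^Tv_j$, with $\mu_0=0$ and $\nu_1=0$. Since
$v_j^TAv_j-\alpha_j=\nu_j^T+\mu_j+v_j^T\Delta v_j$ is symmetric,
$\|\nu_j-\nu_j^T\|\le4\eta$. Also $\tr(\nu_j^2)=\tr(\mu_{j-1}^2)$. Therefore
\begin{equation}\label{eq:nu}
\|\nu_j\|_F^2=\tr(\nu_j^2)+\tfrac12\|\nu_j-\nu_j^T\|_F^2\le9p\eta^2.
\end{equation}

\emph{The basis.} Let $\zeta$ be the cyclic shift matrix of order $k+1$. Up to
and including \eqref{eq:y}, we write $\zeta$ for $\zeta\otimes I$, and $M$ for
$I_{k+1}\otimes M$ whenever $M$ is formed from the matrices in \eqref{eq:rec}.
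Thus $\zeta$ commutes with these matrices like a scalar, and $t=\zeta-I$
satisfies $\|t\|\le2$ and $t^T\zeta=-t$. Define
\[
B_j=I+t\,v_jv_j^T,\qquad \Phi_j=B_1\cdots B_j,\qquad \Phi_0=I,\qquad
y_j=\Phi_{j-1}v_j .
\]
The matrix $B_j=(I-v_jv_j^T)+\zeta v_jv_j^T$ is orthogonal, with
$B_jv_j=\zeta v_j$ and $v_j^TB_j=\zeta v_j^T$. Hence $y_j^Ty_j=I$, while for
$i<j\le k+1$ the product
\[
y_i^Ty_j=\zeta\,v_i^TB_{i+1}\cdots B_{j-1}v_j
\]
contains only the powers $\zeta,\dots,\zeta^k$, and so has zero diagonal
blocks. Let $\hat v_j$ be the first of the $k+1$ block columns of $y_j$. Then
$[\hat v_1,\dots,\hat v_{k+1}]$ has orthonormal columns.

\emph{One step.} Let $C_j=v_{j+1}\beta_{j+1}v_j^T$, with $C_0=0$, and
$A_j=A+tC_j+t^TC_j^T$. Using $C_{j-1}^TB_j=\zeta C_{j-1}^T$ and
$B_jC_j^T=\zeta C_j^T$, we expand
\begin{align*}
A_{j-1}B_j&=A+t\,(Av_jv_j^T+C_{j-1}-C_{j-1}^T)+t^2v_j\nu_jv_j^T,\\
B_jA_j&=A+t\,(v_jv_j^TA+C_j-C_j^T)+t^2v_j\mu_jv_j^T.
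\end{align*}
By \eqref{eq:rec}, the two parentheses equal $C_{j-1}+v_j\alpha_jv_j^T+C_j$
plus $\Delta v_jv_j^T$ and $v_j\Delta v_j^T$, respectively. With
$g_j=\Delta v_j+t\,v_j(\nu_j-\mu_j)$, this gives
\begin{equation}\label{eq:lax}
A_{j-1}B_j-B_jA_j=t\,(g_jv_j^T-v_j\Delta v_j^T).
\end{equation}
By \eqref{eq:nu}, $\|g_j\|\le9\sqrt p\,\eta$. The matrices
$G_j=\Phi_jA_j\Phi_j^T$ therefore satisfy $G_0=A$ and
$\|G_{j-1}-G_j\|\le20\sqrt p\,\eta$. Moreover, \eqref{eq:rec} can be written as
\[
A_{j-1}v_j=\zeta^Tv_{j-1}\beta_j^T+v_j\alpha_j+B_jv_{j+1}\beta_{j+1}+g_j,
\]
and multiplication by $\Phi_{j-1}$ yields, with $y_0=0$,
\begin{equation}\label{eq:y}
G_{j-1}y_j=y_{j-1}\beta_j^T+y_j\alpha_j+y_{j+1}\beta_{j+1}+\Phi_{j-1}g_j.
\end{equation}

\emph{Summation.} Take the first block column of \eqref{eq:y}, and let
$\hat g_j$ be that of $\Phi_{j-1}g_j$. Writing $G_0-G_{j-1}$ as a telescoping
sum, we find that the residual
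$\hat F=(I_{k+1}\otimes A)\hat V_k-\hat V_kT_k-\hat v_{k+1}\beta_{k+1}e_k^T$
equals
\[
\hat F=\sum_{i=1}^{k-1}(G_{i-1}-G_i)\,[0,\dots,0,\hat v_{i+1},\dots,\hat v_k]
+[\hat g_1,\dots,\hat g_k].
\]
Thus $\|\hat F\|\le(20k+9\sqrt k)\sqrt p\,\eta\le30k\sqrt p\,\eta$. Since
$\hat V_k^T\hat F=\hat V_k^T(I_{k+1}\otimes A)\hat V_k-T_k$ is symmetric, so is
\[
E=-\hat F\hat V_k^T-\hat V_k\hat F^T(I-\hat V_k\hat V_k^T).
\]
It satisfies $E\hat V_k=-\hat F$ and $\|E\|\le2\|\hat F\|$.
\end{proof}

Several ingredients of this proof are known. The $B_j$ are Blaschke--Potapov
factors, see, e.g., \cite{AlJoLe2016}, and the orthogonality argument is the
classical one for Takenaka--Malmquist systems. With zero right-hand side,
\eqref{eq:lax} is a discrete Lax equation in the spirit of Moser and Veselov
\cite{MoVe1991}. Expanding $y_j$ in powers of $\zeta$ gives the stacked vectors
of \cite{Ch2026,Kn2026}, and the final symmetric correction is the one used in
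\cite{Ch2026}. The saving comes from the product form: the one-step identity
\eqref{eq:lax} replaces the Gram matrix, its commutator relation and the
estimates for the powers of $U(I+U)^{-1}$.

We finally apply Theorem~\ref{thm:lift} to the computed recurrence and to its
continuation. In the second case it removes the assumption on Ritz vector norms
in Theorem~\ref{thm:eig}, with a factor of order $N\sqrt p$ in place of
$\sqrt N$.

\begin{cor}\label{cor}
Let the assumptions of Section~\ref{sec:fp} hold, with $\epsilon$ so small that
$\|v_j^Tv_j-I_p\|\le1/2$ for $j=1,\dots,k+1$.
\begin{enumerate}
\item[(i)] The computed coefficients satisfy an exact block Lanczos relation
\eqref{eq:exact} for a symmetric matrix whose eigenvalues are all within
$\Oh(\epsilon)\|A\|$ of eigenvalues of $A$.
\item[(ii)] For any $W_k$ as in Theorem~\ref{thm:main}, every eigenvalue of the
symmetric matrix $T_N$ of Section~\ref{sec:model} is within
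$60N\sqrt p\,\bigl(\tau+(1+\rho_k)\Oh(\epsilon)\|A\|\bigr)$ of an eigenvalue of
$A$.
\end{enumerate}
\end{cor}

\begin{proof}
Replace each $v_j$ by $v_j(v_j^Tv_j)^{-1/2}$, which changes it by
$\Oh(\epsilon)$, and keep the coefficients. These have norm $\Oh(1)\|A\|$ by
\eqref{eq:rec} and \eqref{eq:fp}. So Theorem~\ref{thm:lift} applies with
$\eta=\Oh(\epsilon)\|A\|$, and (i) follows from Weyl's inequality.

For (ii), normalize $v_1,\dots,v_k$ in the same way in the $N$-step recurrence
\eqref{eq:model}. Take $\beta_{N+1}=0$ and any unit vector as block $N+1$.
Local orthogonality is exact after step $k$. At step $k$ its error is at most
$\|h_k\|+\Oh(\epsilon)\|A\|$, by \eqref{eq:loc} and
$q_{k+1}\beta_{k+1}=v_{k+1}\beta_{k+1}^{FP}+\Delta v_k-h_k$. In view of
\eqref{eq:eps2}, Theorem~\ref{thm:lift} applies with
$\eta=\tau+(1+\rho_k)\Oh(\epsilon)\|A\|$ and gives
$(I_{N+1}\otimes A+E)\hat V_N=\hat V_NT_N$. Every eigenvalue of $T_N$ is thus
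an eigenvalue of $I_{N+1}\otimes A+E$, and Weyl's inequality applies again.
\end{proof}

\section{Conclusions}

The analysis of the block continuation process reduces to the identities
\eqref{eq:key1} and \eqref{eq:key2}. The first gives orthogonality, termination
and the three-term form. The second gives the remainders in the main theorem of
\v{S}imonov\'a and Tich\'y in closed form, and with them a sharper bound. The
model $I\otimes A+E$ follows from the one-step identity \eqref{eq:lax}, with a
bound that is linear in the number of steps for a given local error $\eta$.

Our statements about computed quantities assume the symmetry of $T_k$ and the
local bounds of Section~\ref{sec:fp}. We have not shown that Ritz vectors can
always be selected so that $\tau$ is small and $\rho_k$ is moderate, a question
raised in \cite{SiTi2025}. By Corollary~\ref{cor}(i), the existence of a model
under these assumptions does not depend on the answer.

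\end{document}
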